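# Information-theoretic limits of individual-sample generalization bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individual-sample bounds control the generalization error through the information $I(W;Z_i)$ that a learned hypothesis carries about one training point. For a fixed data distribution, they can be infinitely better than the bound based on the whole sample $S$. We determine how much of this advantage survives when the distribution is unknown. Using a two-domain experiment that resembles the source–target setting of Wu, Manton, Aickelin and Zhu, we prove that every algorithm with $n$ samples satisfies
$$\sup_\mu I(W;S)\le(1+o(1))\Big(\sup_\mu\sum_{i=1}^n I(W;Z_i)+2n\Big)\ln n,$$
and that both leading constants are optimal. We also identify, for every $\phi$-divergence, the binary classes that can be learned with vanishing individual-sample $\phi$-information. They are the VC classes if $\phi$ grows at most linearly, the Littlestone classes if $\phi$ is superlinear and polynomially bounded, and the classes learnable with pure differential privacy otherwise. In particular, individual-sample mutual information cannot certify that thresholds are learnable, whichever algorithm is used.

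## I. Introduction

A learning algorithm that retains little information about its training sample cannot overfit it. Russo and Zou [1] and Xu and Raginsky [2] made this quantitative with the mutual information $I(W;S)$ between the output and the sample. This quantity is often infinite, even for the average of Gaussian observations. Bu, Zou and Veeravalli [3] showed that it can be replaced by the individual terms $I(W;Z_i)$, which are of order $1/n$ in that example. Wu *et al.* [4] carried this approach over to transfer learning and, building on [5], to another $\phi$-divergence.

The reach of the full-sample bound is well understood. Bassily *et al.* [6] showed that proper, consistent learners of thresholds reveal an unbounded amount of information, and Livni and Moran [7] removed both restrictions. Together with the converse of Pradeep *et al.* [8], this shows that bounded $I(W;S)$ is attainable exactly for classes of finite Littlestone dimension. Moran *et al.* [9] related many full-sample notions of stability to pure and approximate differential privacy.

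These lower bounds do not apply to $\sum_i I(W;Z_i)$, because an output can depend heavily on a sample while being independent of each of its points. Harutyunyan *et al.* [11] used this effect, for a fixed distribution, to rule out individual-sample bounds on the squared generalization error. Livni [10] obtained dimension-dependent individual-sample lower bounds for stochastic convex optimization by a fingerprinting argument specific to that problem. To our knowledge, the general question has remained open: *can individual-sample bounds establish distribution-free learnability where the full-sample bound cannot?*

We answer it with a two-domain experiment that resembles the setting of [4]. There, an algorithm is trained on a blend of source and target data, and each source point is compared with a reference law belonging to the target. The cost of the comparison is an individual-sample information plus a KL divergence for the shift. Our question has only one distribution, so we create the second domain ourselves by mixing it with finitely many atoms. A similar per-sample cost then bounds the rate at which full-sample information grows with the mixing weight. Our contributions are the following.

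1. We bound the worst-case full-sample information by the worst-case individual-sample information, for arbitrary algorithms. The sample sizes at which the two quantities fall below a fixed multiple of $n$ differ by at most a logarithmic factor.
2. We construct algorithms showing that both terms of this inequality are necessary, with their leading constants.
3. We characterize learnability with vanishing individual-sample $\phi$-information for every convex $\phi$. Exactly three cases occur.

## II. Problem formulation and main results

The instance space $\mathcal Z$ and hypothesis space $\mathcal W$ are standard Borel. An algorithm is a Markov kernel $P_{W|S}$, applied to $S=(Z_1,\dots,Z_n)\sim\mu^n$. We write $S_{-i}$ for the sample without $Z_i$. The loss $\ell$ takes values in $[0,1]$, and $L_\mu(w)=\mathbb E_{Z\sim\mu}\,\ell(w,Z)$. Information is measured in nats.

The distribution $\mu$ belongs to a family $\mathcal P$. We call $\mathcal P$ *closed under resampling* if, for all $\mu\in\mathcal P$, $m\ge1$ and $p\in(0,1)$,
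$$\mu'_{p,T}:=p\mu+\frac{1-p}{m}\sum_{j=1}^m\delta_{T_j}\in\mathcal P\quad\text{for }\mu^m\text{-almost every }T. \tag{1}$$
This holds for the family of all distributions and for the family of distributions realizable by a given class. It fails for parametric families such as the Gaussians.

### A. Full-sample and individual-sample information

For a given algorithm, define
$$M:=\sup_{\mu\in\mathcal P}I(W;S),\qquad J:=\sup_{\mu\in\mathcal P}\sum_{i=1}^nI(W;Z_i).$$
Independence of the samples gives $J\le M$. The bounds of [2], [3] read
$$\Big|\mathbb E\Big[L_\mu(W)-\frac1n\sum_{i}\ell(W,Z_i)\Big]\Big|\le\frac1n\sum_{i}\sqrt{\frac{I(W;Z_i)}2}\le\sqrt{\frac J{2n}}\le\sqrt{\frac M{2n}}. \tag{2}$$

### B. Upper bound on the full-sample information

Our first theorem reverses the inequality $J\le M$.

**Theorem 1 (Reverse inequality).** *There are universal numbers $c_n\le10$, with $c_n\to1$, such that the following holds. If $\mathcal P$ is closed under resampling, every algorithm with $n\ge2$ samples satisfies*
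$$M\le c_n\,(J+2n)\ln n. \tag{3}$$

Proofs are given in the Appendix. Inequality (3) does not involve the sizes of $\mathcal Z$ and $\mathcal W$, and it concerns the same algorithm on both sides. Any lower bound on $M$ that is large compared with $n\ln n$ therefore transfers to $J$, including bounds proved only for proper or consistent algorithms.

To compare sample complexities, let $n_J(\epsilon,\gamma)$ be the least $n$ for which some algorithm has expected excess risk at most $\epsilon$ throughout $\mathcal P$ and satisfies $J\le\gamma n$. Define $n_M(\epsilon,\gamma)$ in the same way using $M$.

**Corollary 1 (Sample complexity).** *If $\mathcal P$ is closed under resampling, $\gamma>0$ and $n=\max\{n_J(\epsilon,\gamma),2\}$, then*
$$n_J(\epsilon,\gamma)\le n_M(\epsilon,\gamma)\le\big\lceil10(1+2/\gamma)\,n\ln n\big\rceil .$$

**Remark 1.** For permutation-invariant algorithms, the supremum over $\mu$ of the first bound in (2) equals the second. For other algorithms, a uniform bound $\frac1n\sum_i\sqrt{I(W;Z_i)}\le\sqrt\gamma$ still gives $J\le\gamma n^2$. The same argument then yields $n_M=O((n+1/\gamma)\,n\ln n)$.

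### C. Tightness of the upper bound

**Theorem 2 (Optimality of both terms).** *Let $\mathcal P$ contain all distributions on $\mathcal Z$.*

*(a) For every $n\ge2$ and prime $q$, there is an algorithm on $\mathcal Z=\mathbb F_q$ with*
$$J\le\ln q+3n,\qquad M\ge\ln q\cdot\ln(n/2)-\ln2 .$$

*(b) There is a sequence of algorithms, on domains of size $O(n^3)$, with*
$$J\to0,\qquad M\ge(2-o(1))\,n\ln n .$$

Letting $q\to\infty$ in (a) shows that the coefficient $\ln n$ of $J$ in (3) is asymptotically optimal. Part (b) does the same for the term $2n\ln n$. These are statements about algorithms. We do not claim that some learning problem requires the logarithm in Corollary 1.

### D. Learnability with $\phi$-divergences

Let $\phi:(0,\infty)\to[0,\infty)$ be convex with $\phi(1)=0$. Nonnegativity is no restriction, since adding a multiple of $u-1$ leaves the divergence unchanged. Put
$$I_\phi(W;Z_i):=D_\phi(P_{WZ_i}\,\|\,P_W\otimes\mu),$$
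with the usual conventions at zero and for singular parts [22]. The choice $\phi(u)=u\ln u-u+1$ gives mutual information.

Consider a nonempty class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ on a countable set $\mathcal X$, with the zero-one loss. Algorithms may be randomized and may output any classifier. A distribution is *realizable* if $L_\mu(h)=0$ for some $h\in\mathcal H$. We call $\mathcal H$ *$\phi$-learnable* if, for every $\epsilon>0$, some algorithm with some sample size $n$ satisfies
$$\mathbb E L_\mu(W)\le\epsilon\quad\text{and}\quad\frac1n\sum_{i=1}^nI_\phi(W;Z_i)\le\epsilon\qquad\text{for all realizable }\mu. \tag{4}$$
We call $\mathcal H$ *learnable with pure differential privacy* if, for every $\epsilon$, the first condition can be met by an algorithm whose output probabilities change by a factor of at most $e$ when one sample is replaced.

**Theorem 3 (Trichotomy).**

1. *If $\phi(u)=O(u)$ as $u\to\infty$, then $\mathcal H$ is $\phi$-learnable if and only if its VC dimension is finite.*
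2. *If $\phi(u)/u\to\infty$ and $\phi(u)=O(u^k)$ for some $k$, then $\mathcal H$ is $\phi$-learnable if and only if its Littlestone dimension is finite.*
3. *If $\phi(u)$ is not $O(u^k)$ for any $k$, then $\mathcal H$ is $\phi$-learnable if and only if it is learnable with pure differential privacy.*

The cases are exhaustive because $\phi(u)/u$ is nondecreasing on $[1,\infty)$. The first is elementary; its total variation instance is the learning capacity studied by Alabdulmohsin [12]. For mutual information, sufficiency in the second case also follows from [8]. The lower bounds use only realizable distributions, while our algorithms meet the information constraint for all distributions.

**Corollary 2 (Quantitative lower bound).** *Let $\mathcal H$ have Littlestone dimension $d$, and let $\mathcal P$ be its realizable distributions. An algorithm with expected risk at most $1/8$ throughout $\mathcal P$ and $J\le n$ needs $n=\Omega(\log^*d)$. If $d=\infty$, every algorithm with this risk has $J=\infty$.*

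**Remark 2.** The conditional mutual information of Steinke and Zakynthinou [13] is always at most $n\ln2$ and is not subject to these lower bounds.

## III. Examples

We illustrate the results on an estimation problem and on two classification problems.

### A. The sample mean

Let $W=\frac1n\sum_iZ_i$ with $n\ge2$. For Gaussian $\mu$, it is shown in [3] that $I(W;S)=\infty$ while $I(W;Z_i)=\frac12\ln\frac n{n-1}$. By Theorem 1, the individual terms cannot remain bounded on any family that contains $\mu$ and is closed under resampling.

Here one atom is enough to see the failure. Let $\mu'=p\mu+(1-p)\delta_0$, so that $D(\mu\|\mu')=\ln(1/p)$ can be arbitrarily small. When the data come from $\mu'$, the event $\{Z_i\ne0,\ W=Z_i/n\}$ has positive probability. It has probability zero under $P_W\otimes\mu'$, so $I(W;Z_i)=\infty$.

Theorem 1 also applies at finite precision. Any deterministic algorithm whose discrete output has entropy $H(W)$ under some $\mu\in\mathcal P$ satisfies $J\ge H(W)/(c_n\ln n)-2n$.

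### B. Thresholds and lines

Thresholds on $\mathbb N$ have VC dimension one and infinite Littlestone dimension. For a second class, take all lines in the disjoint union of the planes $\mathbb F_q^2$ over primes $q$. Two positive examples determine a line, so the Littlestone dimension is at most two. This class is not learnable with pure differential privacy, since lines in $\mathbb F_q^2$ require $\Omega(\ln q)$ samples [19]. Theorem 3 gives the following table, which shows that its three cases are distinct.

| Divergence | Thresholds | Lines | Finite classes |
|---|---|---|---|
| Total variation, squared Hellinger, Jensen–Shannon | learnable | learnable | learnable |
| KL, $\chi^2$, power divergences of order above one | not learnable | learnable | learnable |
| $\phi(u)=e^{u-1}-u$ | not learnable | not learnable | learnable |

## Appendix

### A. Proofs of Theorem 1 and Corollary 1

Integrating a per-coordinate information over a mixing probability is familiar from the area theorem of coding theory [14]. The pool used below plays a role similar to the supersample of [13].

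Write $H_{\rm b}$ for the binary entropy. For discrete $C$, the chain rule gives
$$I(U;V\mid C)\le I(U;V)+H(C). \tag{5}$$
The same holds with an additional conditioning variable in both informations.

Assume $J<\infty$ and fix $\mu\in\mathcal P$. Mutual information is the supremum of its values over finite quantizations of $W$ [22], and quantizing cannot increase $J$. We may therefore assume that $\mathcal W$ is finite.

**Step 1: a two-domain experiment.** Fix an integer $k\ge1$ and put $m=kn^2$. For $p\in(0,1]$, draw independently

- a pool $T\sim\mu^m$ and fresh points $F\sim\mu^n$;
- i.i.d. Bernoulli$(p)$ variables $B_1,\dots,B_n$;
- a uniformly random tuple $\pi=(\pi_1,\dots,\pi_n)$ of distinct elements of $\{1,\dots,m\}$.

Set $Z_i=F_i$ if $B_i=1$ and $Z_i=T_{\pi_i}$ otherwise, and run the algorithm on $S$. For every $p$ we have $S\sim\mu^n$. Define
$$f(p):=I(W;S\mid T)=H(W\mid T)-H(W\mid S).$$
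The last term does not depend on $p$. The function $f$ is continuous by bounded convergence, and $f(1)$ is the information $I(W;S)$ that we wish to bound.

**Step 2: the individual terms.** We claim that, for $p\in(0,1)$,
$$\sum_{i=1}^n I(W;Z_i,B_i\mid T)\le J':=\frac{J+nH_{\rm b}(1/(2k))}{1-1/(2k)}. \tag{6}$$
Modify the experiment by drawing the $\pi_i$ independently and uniformly, and denote the resulting informations by $\tilde I$. Given $T$, the pairs $(Z_i,B_i)$ are now i.i.d., $Z_i$ has the law $\mu'_{p,T}$ in (1), and $B_i-Z_i-W$ is a Markov chain. Hence $\sum_i\tilde I(W;Z_i,B_i\mid T)\le J$.

The indices are distinct with probability $\kappa\ge1-1/(2k)$, and conditioning on this event recovers the original experiment. Applying (5) to its indicator gives
$$\kappa\, I(W;Z_i,B_i\mid T)\le\tilde I(W;Z_i,B_i\mid T)+H_{\rm b}(1/(2k)).$$
Summing over $i$ proves (6).

**Step 3: the cost of moving one sample between domains.** Let $\Lambda=-\ln P(W\mid T)$. For fixed $t$, the probability $P(w\mid t)$ is a polynomial in $p$, its support in $w$ is the same for all $p\in(0,1)$, and
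$$\frac{d}{dp}P(w\mid t)=\sum_i\big[P(w\mid t,B_i=1)-P(w\mid t,B_i=0)\big].$$
It follows that
$$f'(p)=\sum_i\big(\mathbb E[\Lambda\mid B_i=1]-\mathbb E[\Lambda\mid B_i=0]\big). \tag{7}$$
Differentiation under the expectation over $T$ is justified because, given $T$, each of the conditional expectations lies in $[0,\ln|\mathcal W|/\min\{p,1-p\}]$.

Splitting cross-entropy into entropy and divergence gives
$$\begin{aligned}\mathbb E[\Lambda\mid B_i=1]&=H(W\mid T,Z_i,B_i=1)+\mathbb E\big[D(P_{W|T,Z_i,B_i}\|P_{W|T})\mid B_i=1\big]\\&\le H(W\mid T,Z_i,B_i=1)+\tfrac1p\,I(W;Z_i,B_i\mid T),\\[2pt] \mathbb E[\Lambda\mid B_i=0]&\ge H(W\mid T,\pi_i,B_i=0).\end{aligned}$$

We now compare the two entropies. Given $B_i=1$, the triple $(W,T,Z_i)$ is generated from $\pi_{-i}$ and from variables independent of $\pi$. Thus $I(W;\pi_i\mid T,Z_i,B_i=1)$ is at most
$$\Delta:=\mathbb E\,D(P_{\pi_i|\pi_{-i}}\|P_{\pi_i})=\ln\frac m{m-n+1}\le\frac1n .$$
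Moreover, given $\pi_i=j$, the conditional law of $W$ is the same function of $(Z_i,T_{-j})$ for both values of $B_i$. In both cases this vector has law $\mu^m$. Therefore
$$H(W\mid T,Z_i,B_i=1)\le H(W\mid T,Z_i,\pi_i,B_i=1)+\Delta=H(W\mid T,\pi_i,B_i=0)+\Delta .$$

The $i$th term of (7) is thus at most $\frac1pI(W;Z_i,B_i\mid T)+\Delta$. This is our counterpart of the information-plus-shift cost in [4]. By (6),
$$f'(p)\le J'/p+1. \tag{8}$$

**Step 4: the starting point.** Take $p=1/(kn)$. Let $a_i=I(W;Z_i\mid S_{-i})$ under $\mu^n$, the terms of the erasure information of [23]. Since the samples are independent, $I(W;Z_i\mid Z_C)\le a_i$ for every index set $C\not\ni i$. The chain rule then gives $I(W;Z_C\mid Z_{C^c})\le\sum_{i\in C}a_i$ for every $C$. Conditioning on $(B,\pi)$, we obtain
$$f(p)\le H(B,\pi)+I(W;S\mid T,B,\pi)\le nH_{\rm b}(p)+n\ln m+p\sum_ia_i. \tag{9}$$

Let $E_i$ be the event that $B_i=1$ and all other $B_j$ vanish. Its probability lies in $[p/e,\,p]$, and $p\le1/2$. Two applications of (5) give
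$$\frac pe\,I(W;Z_i\mid T,E_i)\le I(W;Z_i,B_i\mid T)+H_{\rm b}(p),$$
$$a_i=I(W;Z_i\mid T,\pi,E_i)\le I(W;Z_i\mid T,E_i)+n\ln m .$$
Substituting into (9), and using (6) and $nH_{\rm b}(p)\le\ln(en)$, yields
$$f\big(1/(kn)\big)\le eJ'+(1+1/k)\,n\ln m+(1+e)\ln(en).$$

**Step 5: integration.** Integrating (8) from $1/(kn)$ to $1$, and taking suprema over quantizations and over $\mu$, we get
$$M\le(\ln(kn)+e)\,J'+(1+1/k)\,n\ln(kn^2)+5\ln(en).$$
For $k=1$ and $n\ge2$, the three terms are at most $(10J+7n)\ln n$, $4n\ln n$ and $7n\ln n$. Their sum is at most $10(J+2n)\ln n$. For $k=\lceil\ln n\rceil$, the sum is $(1+o(1))(J+2n)\ln n$, uniformly in $J$. This proves Theorem 1. ∎

For Corollary 1, the left inequality follows from $J\le M$. An algorithm attaining $n_J$, padded to $n$ samples, has $M\le10(\gamma+2)n\ln n$ by Theorem 1. Adding further samples that it ignores changes neither its risk nor $M$, which gives the right inequality. ∎

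### B. Proof of Theorem 2

Both constructions use random linear hashing and the collision calculation behind the leftover hash lemma [18]. Put $\lambda=\ln q$. If $G$ is a uniform matrix over $\mathbb F_q$ with $r$ rows, then $\Pr(Gu=Gu')=q^{-r}$ for $u\ne u'$.

**Part (a).** For a random vector $U$ independent of $G$, write $\iota(U)=-\ln P_U(U)$. Then
$$\big|H(GU\mid G)-\mathbb E\min\{\iota(U),r\lambda\}\big|\le\ln2. \tag{10}$$
For the lower bound on the entropy, apply Jensen's inequality to $\mathbb E_G P_{GU|G}(Gu)\le P_U(u)+q^{-r}$. For the upper bound, use the cross-entropy against the equal mixture of $P_{GU|G}$ and the uniform law. This mixture gives $Gu$ mass at least $\frac12\max\{P_U(u),q^{-r}\}$.

The algorithm draws $r\in\{0,\dots,n\}$ with $\Pr(r\ge j)=1/(j+1)$ for $0\le j\le n$. It then draws a uniform $G\in\mathbb F_q^{r\times n}$ and outputs $W=(r,G,GS)$. For uniform $\mu$, (10) gives
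$$I(W;S)\ge\lambda\,\mathbb Er-\ln2\ge\lambda\ln(n/2)-\ln2 .$$

Now let $\mu$ be arbitrary. Put $\iota_i=-\ln\mu(Z_i)$, $\iota=\sum_i\iota_i$ and $\Phi(x)=\mathbb E_r\min\{x,r\lambda\}$. Applying (10) to $S$ and to $S_{-i}$ gives
$$I(W;Z_i)\le\mathbb E\big[\Phi(\iota)-\Phi(\iota-\iota_i)\big]+2\ln2 .$$
For almost every $y\ge0$ we have $\Phi'(y)=\Pr(r\lambda>y)\le\lambda/(y+\lambda)$. In particular $\Phi'\le1$, and $\Phi'(y)\le\lambda/\max\{\iota,\lambda\}$ when $y\ge(\iota-\lambda)_+$. Hence
$$\Phi(\iota)-\Phi(\iota-\iota_i)\le\frac{\lambda\,\iota_i}{\max\{\iota,\lambda\}}+(\iota_i-\lambda)_+ .$$
The first terms sum to at most $\lambda$. Since $\Pr(\iota_i>\lambda+x)\le e^{-x}$, each second term has expectation at most one. Thus $J\le\lambda+n+2n\ln2\le\lambda+3n$.

**Part (b).** For large $n$, choose a prime $q\in[n^3,2n^3]$ and set
$$s=\lceil n/\ln n\rceil,\qquad\tau=(\ln n)^4/n^2 .$$
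Let $r$ be the largest integer with $q^r\tau^{n-s}\le e^{-n}$, so that $r\lambda=(2-o(1))n\ln n$. The algorithm draws a uniform $G\in\mathbb F_q^{r\times n}$ and outputs $W=(G,V)$. Here $V=GS$ if the samples are distinct, and $V$ is an independent uniform vector otherwise.

Fix any $\mu$, and call $z$ *heavy* if $\mu(z)>\tau$. Call a sample of distinct points *bad* if at least $s$ of them are heavy, and *good* otherwise. There are at most $1/\tau$ heavy points. Among laws on a given finite set, the uniform law maximizes the probability of no collision. Conditioning on which samples are heavy therefore gives
$$\Pr(\text{bad})\le e^{-\tau s(s-1)/2}=e^{-(1/2-o(1))\ln^2n}.$$

Let $g(z)=\Pr(\text{good}\mid Z_i=z)$. Conditionally on $Z_i=z$ and on the sample being good, every value of $S$ has probability at most $\tau^{n-s}/g(z)$. Bounding KL divergence by $\chi^2$ divergence and counting collisions, we find
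$$\mathbb E_G\,D(P_{V|G,\,Z_i=z,\,\text{good}}\,\|\,\mathrm{Unif})\le q^r\tau^{n-s}/g(z).$$
Samples with repetitions produce an exactly uniform $V$. By convexity of divergence,
$$I(W;Z_i)\le r\lambda-H(V\mid G,Z_i)\le r\lambda\Pr(\text{bad})+e^{-n}=o(1/n),$$
uniformly in $\mu$. Hence $J\to0$.

The same estimate gives $H(V\mid G)\ge r\lambda-o(1)$. For uniform $\mu$, a repetition has probability at most $1/(2n)$, so $H(V\mid G,S)\le r\lambda/(2n)$. Thus $I(W;S)\ge(2-o(1))n\ln n$. ∎

### C. Proofs of Theorem 3 and Corollary 2

We use four published results.

- **(F1)** [16] If $\mathcal H$ has finite Littlestone dimension, then for every $\epsilon>0$ there are $\eta>0$ and a finite-sample algorithm $A_0$ with the following property. For each realizable $\mu$, some single classifier of risk at most $\epsilon$ is output with probability at least $\eta$.
- **(F2)** (Shelah; see [15].) If the Littlestone dimension is at least $2^{N+1}$, there are $N$ points, in some order, on which $\mathcal H$ realizes every nondecreasing labeling.
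- **(F3)** [20] If the $(n+1)$-subsets of an $N$-set are colored with $c$ colors and $N$ is large enough, some $v$-subset is monochromatic. It suffices for $N$ to be a tower of exponentials of height $n+1$ with a polynomial in $v$ and $c$ on top.
- **(F4)** [21] Given a list of $t$ classifiers, a purely differentially private algorithm can select one whose expected risk is within $\epsilon$ of the best on the list. Its sample size depends only on $t$ and $\epsilon$.

Let $\phi_+(u)=\phi(u)\mathbf 1\{u\ge1\}$, which is also convex.

**Lemma 1.** *Suppose an algorithm with $n$ samples has $I_{\phi_+}(W;Z_i)\le K<\infty$ for all $i$ and $\mu$. Run it on a uniformly random ordered $n$-subset of $n'>n$ samples. The risk is unchanged, and $\sup_\mu\max_jI_\phi(W;Z_j)\to0$ as $n'\to\infty$.*

*Proof.* The new joint law of $(W,Z_j)$ is $(1-\frac n{n'})P_W\otimes\mu+\frac1{n'}\sum_iP_{WZ_i}$. By convexity, its $\phi_+$-information is at most $Kn/n'$. Its density with respect to the product law is at least $1-n/n'$, so $\phi-\phi_+$ contributes at most $\phi(1-n/n')$. Both bounds tend to zero. ∎

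**Lemma 2.** *If $P(E)\ge c\ge s\ge Q(E)$ and $s>0$, then $D_\phi(P\|Q)\ge s\,\phi(c/s)$.*

*Proof.* Put $u=P(E)/Q(E)\ge c/s\ge1$. Jensen's inequality and $\phi\ge0$ give $D_\phi(P\|Q)\ge P(E)\,\phi(u)/u$, interpreted as a limit if $u=\infty$. Now use the monotonicity of $\phi(u)/u$. ∎

For the lower bounds, we may assume that the algorithm is permutation-invariant. Indeed, randomly permuting its input preserves the risk. By convexity, it also makes $I_\phi(W;Z_1)$ at most the original average in (4).

**Case 1.** Here $\phi_+(u)\le Cu$ for some $C$, so $I_{\phi_+}\le C$ for every algorithm. By Lemma 1, $\phi$-learnability is ordinary realizable learnability, which is equivalent to finite VC dimension.

**Case 2, sufficiency.** We modify the method of [16], [8], which keeps outputs that recur over independent runs. Choose an integer $k\ge2$ with $\phi_+(u)\le Cu^k$, and fix any classifier $h_0$.

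Run $A_0$ from (F1) on $t\ge k$ independent batches, obtaining $V_1,\dots,V_t$. Form a list consisting of $h_0$ and all classifiers that occur at least $k$ times. With probability $1-\epsilon$, output a list member with least error on a fresh validation sample. With probability $\epsilon$, output a uniformly random member. If $t$ and the validation sample are large enough in terms of $\eta$ and $\epsilon$, the expected risk is at most $4\epsilon$ for all realizable $\mu$.

For an arbitrary $\mu$, put $\rho(h)=\Pr(V_1=h)$ and $c=\epsilon/(t+1)$. Since $k\ge2$, almost surely $W=h_0$ or $\rho(W)>0$. We have $\Pr(W=h_0)\ge c$. For $h\ne h_0$,
$$c\rho(h)^k\le\Pr(W=h)\le t^k\rho(h)^k,$$
$$\Pr(W=h\mid V_j)\le t^k\big(\rho(h)^k+\mathbf 1\{V_j=h\}\rho(h)^{k-1}\big).$$
The upper bound $t^k\rho(h)^k$ also holds conditionally on the validation sample.

For a validation point and $W$, the density of the joint law with respect to the product law is therefore at most $R:=t^k/c$. For $(V_j,W)$, the density is at most $2R/\rho(W)$ when $V_j=W\ne h_0$, and at most $R$ otherwise. Its $k$th moment under the product law is at most
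$$R^k\Big(1+2^k\sum_{h\ne h_0:\,\rho(h)>0}\Pr(W=h)\,\rho(h)^{1-k}\Big)\le R^k\big(1+(2t)^k\big).$$
A point in batch $j$ affects $W$ only through $V_j$. Data processing thus bounds every $I_{\phi_+}(W;Z_i)$ uniformly in $\mu$, and Lemma 1 applies.

**Case 2, necessity.** Suppose the Littlestone dimension is infinite and the algorithm has expected risk at most $1/8$ on all realizable distributions. We show that $I_\phi(W;Z_1)$ is unbounded over these distributions. The Ramsey step and the use of binary search follow [15], [7]. A mixture with atoms and a martingale test then give a bound for one sample and any superlinear $\phi$.

Fix an integer $D$, put $\theta=1/(16n)$, and choose an even $v\ge2^{D+1}+4(n+2)^2$. Take $N$ ordered points as in (F2).

For a subset $x_0<\dots<x_n$ and $a,b\in\{0,\dots,n\}$, train on the $n$ points other than $x_b$, with the lowest $a$ labeled $0$ and the rest labeled $1$. Record $\Pr(W(x_b)=1)$, rounded down to a multiple of $\theta$. Color the subset by this array of numbers. By (F3), for large $N$ there is a set $\mathcal V$ of size $v$ on which the array is constant. Denote it by $\bar p(a,b)$.

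*Finding a jump.* Let $\mu$ be uniform on $\mathcal V$, with the lower half labeled $0$ and the upper half labeled $1$. Draw independent uniform test points $X^-$ and $X^+$ from the two halves. Then
$$\mathbb E[W(X^+)-W(X^-)]=1-2\,\mathbb EL_\mu(W)\ge3/4 .$$
The $n+2$ training and test points are distinct with probability at least $7/8$. For some realization with distinct points, the conditional expectation of the difference is therefore at least $1/2$. Telescoping between the ranks of the two test points gives $a$ and $b\ge1$ with
$$\bar p(a,b)-\bar p(a,b-1)\ge(1/2-\theta)/n\ge4\theta. \tag{11}$$

*Building a test.* Choose a window of $2^{D+1}-1$ consecutive points of $\mathcal V$, together with $b-1$ fixed points of $\mathcal V$ below it and $n-b$ above it. Call the $2^D$ points in odd positions of the window *candidates*. Any candidate, together with the fixed points, forms a sample of size $n$. Label its lowest $a$ points $0$ and the rest $1$. These labels do not depend on the candidate chosen, and one threshold realizes all of them. Let $\nu$ be uniform on the labeled candidates, and let $z_2,\dots,z_n$ be the labeled fixed points.

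Binary search for a candidate $z$ visits $D$ points $y_1(z),\dots,y_D(z)$ in even positions of the window. Let $\sigma_j(z)=1$ if $y_j(z)$ lies above $z$, and $\sigma_j(z)=-1$ otherwise. Under $\nu$, the signs are independent and uniform, and $y_j$ is determined by $\sigma_1,\dots,\sigma_{j-1}$. Define
$$Y(z,w)=\frac1D\sum_{j=1}^D\sigma_j(z)\,w(y_j(z)).$$
For each fixed $w$, Azuma's inequality gives $\nu\{z:Y(z,w)\ge\theta\}\le s:=e^{-\theta^2D/2}$.

Now let $Z\sim\nu$ and train on $(Z,z_2,\dots,z_n)$. The point $y_j$ has $b$ training points below it if $\sigma_j=1$, and $b-1$ otherwise. By (11), allowing for rounding, $\mathbb EY(Z,W)\ge3\theta/2$. Since $Y\le1$, we get $\Pr(Y\ge\theta)\ge\theta/2$.

*Changing the domain.* Consider the realizable distribution
$$\mu'=\tfrac1n\big(\nu+\delta_{z_2}+\dots+\delta_{z_n}\big).$$
With probability $n^{-n}$, an i.i.d. sample from $\mu'$ consists of a draw from $\nu$ followed by $z_2,\dots,z_n$. The event that $Z_1$ is a candidate and $Y(Z_1,W)\ge\theta$ thus has probability at least $c:=\theta n^{-n}/2$. Under $P_W\otimes\mu'$, its probability is at most $s$. For large $D$, Lemma 2 gives
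$$I_\phi(W;Z_1)\ge c\,\frac{\phi(u)}u,\qquad u=c\,e^{\theta^2D/2}. \tag{12}$$
This tends to infinity with $D$, which completes Case 2.

For mutual information, $\phi(u)/u\ge\ln u-1$. The right side of (12) then exceeds one for some $D=(2n)^{O(n)}$. The coloring uses at most $(16n+1)^{(n+1)^2}$ colors. By (F2) and (F3), the argument applies as soon as $d$ exceeds a tower of twos of height $O(n)$. This proves Corollary 2.

**Case 3, sufficiency.** For a private algorithm, $P_{W|Z_i=z}\le e\,P_W$ for every $z$. Hence $I_{\phi_+}(W;Z_i)\le\phi(e)$, and Lemma 1 applies.

**Case 3, necessity.** Take a permutation-invariant algorithm satisfying (4). Since $\phi(u)/u^{n+1}$ is unbounded as $u\to\infty$, we can fix $p\in(0,1/(2n)]$ with
$$\tfrac12\,p^{n+1}\phi\big(1/(2np)\big)>\epsilon. \tag{13}$$
Fix $x_0\in\mathcal X$. For $y\in\{0,1\}$, let $R_y$ be the output law on $n$ copies of $(x_0,y)$.

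Let $\mu$ be realized by $h\in\mathcal H$, and put $y=h(x_0)$ and $E=\{w:L_\mu(w)\le2\epsilon\}$. We claim that $R_y(E)\ge p^n/4$.

Train on the realizable mixture $\mu'=p\mu+(1-p)\delta_{(x_0,y)}$, and let $B_i$ indicate that $Z_i$ was drawn from the component $\mu$. Put $\beta=\Pr(W\in E)$. When all $B_i$ equal one, Markov's inequality gives $W\in E$ with probability at least $1/2$. Hence $\beta\ge p^n/2$.

If the claim fails, then
$$\Pr(W\in E,\ \text{some }B_i=1)\ge\beta-R_y(E)\ge\beta/2 .$$
By symmetry, $\Pr(W\in E,B_1=1)\ge\beta/(2n)$. Under the product of the marginals, this event has probability $p\beta$. Data processing along $B_1-Z_1-W$, Lemma 2 and (13) give
$$I_\phi(W;Z_1)\ge I_\phi(W;B_1)\ge p\beta\,\phi\big(1/(2np)\big)>\epsilon,$$
contradicting (4). This proves the claim.

For every realizable $\mu$, the fixed law $(R_0+R_1)/2$ therefore gives mass at least $p^n/8$ to classifiers of risk at most $2\epsilon$. We finish as in [17]. Draw $\lceil8p^{-n}\ln(1/\epsilon)\rceil$ classifiers from this law, independently of the data, and apply (F4). The resulting algorithm is purely differentially private and has expected risk at most $4\epsilon$. Since $\epsilon\in(0,1)$ was arbitrary, the proof is complete. ∎
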